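# One Hole at a Time: A Short Proof of the Sample Complexity Bound for Piecewise Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Dekel and Shamir that the Rademacher complexity of piecewise predictors grows at most as the square root of the number of pieces. The pieces are disjoint regions from a VC class, and each carries a predictor from a $[-1,1]$-valued class whose Rademacher complexity is $O(1/\sqrt n)$ uniformly over samples of size $n$. We give a short elementary proof in which the probabilistic argument involves only single regions. The number of pieces and their disjointness are used once, in a final application of the Cauchy–Schwarz inequality. For every sample size $m\ge2$, we recover both of the original bounds with the constant 8 reduced to 2, and we obtain a sharper bound in which both terms depend on the sizes of the regions. At $m=1$, the original statement can fail.

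## 1 Introduction

We consider predictors that select $k$ disjoint regions of the data space, called *holes*, and apply a separate local predictor in each. For a concrete example, take the holes to be Euclidean balls and the local predictors to be bounded linear functions. Dekel and Shamir [3] bounded the Rademacher complexity of such classes by a quantity that scales as $\sqrt k$.

If the holes are fixed in advance, this rate is easy to explain. A hole with $n$ sample points can achieve a correlation of order $\sqrt n$ with random signs, and for disjoint holes in a sample of size $m$, these square roots add up to at most $\sqrt{km}$. The difficulty is that the holes may be chosen after the signs are seen.

One approach is to optimize each hole separately over the entire sample. This forgets that most holes must be small, and gives a bound that is linear in $k$. Another approach is to enumerate all configurations of $k$ holes, bound the complexity of each configuration, and control the fluctuations of all configurations together. This gives the right rate, but carries the whole piecewise structure through the probabilistic argument.

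In this paper, we show that configurations need not be analyzed at all. We give each individual hole a *score*: its best correlation with the signs, divided by the square root of its size. The largest score is one random variable, which does not depend on $k$. Once we bound its mean, the easy calculation for fixed holes applies to adaptively chosen holes as well. Under the assumptions of [3], and for all $m\ge2$, this gives a strengthened form of their theorem. Beyond the inequalities of Jensen and Cauchy–Schwarz, we use only Sauer's lemma and $\cosh t\le e^{t^2/2}$.

### 1.1 Related Work

The result we reprove is Theorem 1 of [3]. Its authors describe their proof as technical and defer it to a supplement. We did not have access to that supplement, so we compare our proof with the shortest route that we know of in the later literature.

That route is the one taken by Lefakis et al. [6] for regression trees. They write the class as a union over partitions and apply Lemma 2 of Maurer et al. [9], which bounds the Rademacher complexity of a finite union of classes. The same method yields the theorem of [3]. The lemma carries the difficulty: its proof combines a concentration inequality for suprema of Rademacher processes, a union bound, and the estimation of a tail integral. Golowich et al. [4] prove a similar lemma, also by integrating tails, and recent work on trees still takes a union over partitions [13]. Lauer [5] obtains square-root rates through covering numbers and chaining. The calculation for fixed regions appears in [7].

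The ingredients of our proof are classical. Averaging out one sign at a time is the argument behind the bounded differences inequality [10], and bounding a maximum by a sum of exponentials is the argument behind Massart's lemma [8]. A similar combination appears in the proof of Theorem 1 of [4]. Replacing a sum over groups by a maximum over groups is standard for group norms [9]. Controlling the averages over all possible cells at once, on a scale set by the cell size, is known in local regression [2, 12].

Our contribution is to apply this normalization to the supremum over an entire class of local predictors, and to observe that it removes $k$ from the probabilistic part of the problem. We are not aware of an earlier proof of the theorem along these lines.

## 2 The Complexity of Piecewise Predictors

Let $\mathcal H$ be a nonempty class of functions from $\mathcal X$ to $[-1,1]$, and let $\mathcal G$ be a class of functions from $\mathcal X$ to $\{0,1\}$. We call $g_1,\dots,g_k\in\mathcal G$ *disjoint* if at most one of them equals 1 at any point, and we assume that such a tuple exists. Define

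$$
\mathcal H\otimes^k\mathcal G=\Big\{\sum_{j=1}^k h_jg_j\;:\;h_1,\dots,h_k\in\mathcal H,\ \ g_1,\dots,g_k\in\mathcal G\text{ disjoint}\Big\}.
$$

Fix a sample $\mathbf x_1,\dots,\mathbf x_m$, write $[m]=\{1,\dots,m\}$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. The empirical Rademacher complexity [1] of a class $\mathcal F$, normalized as in [3], is

$$
\mathcal R_m(\mathcal F)=\mathbb E\,\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(\mathbf x_i).
$$

For $g\in\mathcal G$, let $S_g=\{i\in[m]:g(\mathbf x_i)=1\}$. The sizes of the holes enter the bounds through

$$
\Lambda=\sup_{g_1,\dots,g_k\in\mathcal G\text{ disjoint}}\ \sum_{j=1}^k\sqrt{|S_{g_j}|}.
$$

Dekel and Shamir state the bounds in Eq. (2) below, with 8 in place of 2 and under the assumption $d_{\mathcal G}>2$. We derive both from the sharper Eq. (1). All logarithms are natural.

**Theorem 1.** *Let $m\ge2$. Assume that $\mathcal R_n(\mathcal H)\le\sqrt{d_{\mathcal H}/n}$ on every sample of every size $n\ge1$, and that the VC-dimension of $\mathcal G$ is at most $d_{\mathcal G}$, where $d_{\mathcal G}\ge1$. Then*

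$$
\mathcal R_m(\mathcal H\otimes^k\mathcal G)\;\le\;\frac{\Lambda}{m}\Big(\sqrt{d_{\mathcal H}}+2\sqrt{d_{\mathcal G}\log m}\Big).\tag{1}
$$

*Consequently,*

$$
\mathcal R_m(\mathcal H\otimes^k\mathcal G)\;\le\;\Lambda\frac{\sqrt{d_{\mathcal H}}}{m}+2\sqrt{\frac{kd_{\mathcal G}\log m}{m}}\;\le\;\sqrt k\left(\sqrt{\frac{d_{\mathcal H}}m}+2\sqrt{\frac{d_{\mathcal G}\log m}m}\right).\tag{2}
$$

The condition $m\ge2$ is not written in [3], but it is needed there too. The supplementary material settles the case $m=1$.

## 3 A One-Hole Proof

Let $\mathcal S=\{S_g:g\in\mathcal G\}\cup\{\emptyset\}$. Define the score of each $S\in\mathcal S$, and the largest score, by

$$
X_S=\sup_{h\in\mathcal H}\frac1{\sqrt{|S|}}\sum_{i\in S}\sigma_ih(\mathbf x_i),\qquad X_\emptyset=0,\qquad M=\max_{S\in\mathcal S}X_S\ge0.
$$

**From $k$ holes to one.** For every choice of signs and every predictor in $\mathcal H\otimes^k\mathcal G$,

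$$
\sum_{i=1}^m\sigma_i\sum_{j=1}^kh_j(\mathbf x_i)g_j(\mathbf x_i)
=\sum_{j=1}^k\sum_{i\in S_{g_j}}\sigma_ih_j(\mathbf x_i)
\le\sum_{j=1}^k\sqrt{|S_{g_j}|}\;M\le\Lambda M.\tag{3}
$$

Hence $\mathcal R_m(\mathcal H\otimes^k\mathcal G)\le\Lambda\,\mathbb E M/m$. Setting $\lambda=2\sqrt{d_{\mathcal G}\log m}>0$, Eq. (1) follows once we show that $\mathbb EM\le\sqrt{d_{\mathcal H}}+\lambda$.

**One score.** Fix $S\in\mathcal S$ of size $n\ge1$. The assumption on $\mathcal H$, applied to the sample $(\mathbf x_i)_{i\in S}$, says that $\mathbb EX_S\le\sqrt{d_{\mathcal H}}$. Since $|h|\le1$, flipping one sign changes $X_S$ by at most $2/\sqrt n$.

Any function $F$ of the signs with this property can be written as $F=\bar F+\sigma_i\delta$, where $\bar F$ is the average of $F$ over $\sigma_i$, and $\delta$ does not depend on $\sigma_i$ and satisfies $|\delta|\le1/\sqrt n$. Therefore

$$
\mathbb E_{\sigma_i}e^{\lambda F}=e^{\lambda\bar F}\cosh(\lambda\delta)\le e^{\lambda\bar F}e^{\lambda^2/(2n)}.
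$$

The average $\bar F$ has the same property. We can thus start from $X_S$ and average out its $n$ signs in turn, which gives

$$
\mathbb Ee^{\lambda X_S}\le e^{\lambda\mathbb EX_S+\lambda^2/2}\le e^{\lambda\sqrt{d_{\mathcal H}}+\lambda^2/2}.\tag{4}
$$

This also holds trivially for $S=\emptyset$.

**The largest score.** Sauer's lemma [11] states that a class of VC-dimension $d$ induces at most $(m+1)^d$ subsets of $m$ points (the supplementary material recalls the proof). Since $d_{\mathcal G}\ge1$ and $m\ge2$,

$$
|\mathcal S|\le(m+1)^{d_{\mathcal G}}+1\le(m+2)^{d_{\mathcal G}}\le m^{2d_{\mathcal G}}=e^{\lambda^2/2}.
$$

By Jensen's inequality and Eq. (4),

$$
e^{\lambda\mathbb EM}\le\mathbb Ee^{\lambda M}\le\sum_{S\in\mathcal S}\mathbb Ee^{\lambda X_S}\le e^{\lambda\sqrt{d_{\mathcal H}}+\lambda^2}.
$$

So $\mathbb EM\le\sqrt{d_{\mathcal H}}+\lambda$, which proves Eq. (1).

Finally, disjoint holes satisfy $\sum_j|S_{g_j}|\le m$, so $\Lambda\le\sqrt{km}$ by the Cauchy–Schwarz inequality. Substituting this into the second term of Eq. (1), and then into the first, gives Eq. (2). ∎

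## 4 Discussion

We derived the sample complexity bound for piecewise predictors from a bound on the score of a single hole. A proof by a union over partitions has to count the $k$-tuples of holes, bound the mean complexity of the class attached to each tuple, and use disjointness to bound its fluctuations. These steps remain even if its tail integration is replaced by the exponential moment calculation used here. In our proof, the pointwise inequality in Eq. (3) eliminates the tuples before any expectation is taken. The two assumptions are then used in exactly the form in which they are given: one bounds the mean score of a hole, and the other bounds the number of holes.

The shorter argument also gives more. In the original bound, only the term involving $\mathcal H$ benefits from small holes, whereas in Eq. (1) both terms do. If disjoint tuples cover at most $s$ sample points, then $\Lambda\le\sqrt{ks}$. For another example, let $\mathcal G$ consist of one fixed region together with all singletons, and let the sample points be distinct. Then $\Lambda\le\sqrt m+k$, so for $k\le\sqrt m$, Eq. (1) gives a bound that does not grow with $k$. The second term of the original bound still grows as $\sqrt k$.

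Finally, the proof of Eq. (1) never uses disjointness. It applies verbatim to any nonempty collection of admissible $k$-tuples from $\mathcal G$, with $\Lambda$ defined as the supremum over that collection. For instance, if holes may overlap but each sample point lies in at most $r$ holes of any admissible tuple, then Eq. (1) holds with $\Lambda\le\sqrt{krm}$.

## Supplementary Material

### A Sauer's Lemma

We recall the standard induction showing that a family $\mathcal A$ of subsets of $[m]$ that shatters no set of size greater than $d$ has at most $(m+1)^d$ members. If $m=0$ or $d=0$, then $|\mathcal A|\le1$. Otherwise, let

$$
\mathcal A_0=\{A\setminus\{m\}:A\in\mathcal A\},\qquad
\mathcal A_1=\{B\subseteq[m-1]:B\in\mathcal A\text{ and }B\cup\{m\}\in\mathcal A\}.
$$

Every set shattered by $\mathcal A_0$ is shattered by $\mathcal A$. If $\mathcal A_1$ shatters $I$, then $\mathcal A$ shatters $I\cup\{m\}$. By induction on $m$,

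$$
|\mathcal A|=|\mathcal A_0|+|\mathcal A_1|\le m^d+m^{d-1}\le(m+1)^d.
$$

### B Samples of Size One

When $m=1$, the logarithmic term vanishes, and the bound of [3] reads $\mathcal R_1(\mathcal H\otimes^k\mathcal G)\le\Lambda\sqrt{d_{\mathcal H}}$.

This can fail for every $d_{\mathcal H}<1/4$. Let $k=1$, let $\mathcal G$ contain all binary functions on a three-point space, and let $\mathcal H$ contain only the constant function 1. Then $\mathcal R_n(\mathcal H)=0$ for all $n$ and $\Lambda=1$, but

$$
\mathcal R_1(\mathcal H\otimes^1\mathcal G)=\mathbb E\max\{0,\sigma_1\}=\tfrac12.
$$

For $d_{\mathcal H}\ge1/4$, the bound holds. If $\Lambda=0$, both sides vanish. Otherwise $\Lambda=1$. Let $a=\sup_hh(\mathbf x_1)$ and $b=\inf_hh(\mathbf x_1)$, so that $(a-b)/2=\mathcal R_1(\mathcal H)\le\sqrt{d_{\mathcal H}}$. Then

$$
\mathcal R_1(\mathcal H\otimes^k\mathcal G)\le\frac{\max\{a,0\}+\max\{-b,0\}}2\le\max\Big\{\frac{a-b}2,\frac12\Big\}\le\sqrt{d_{\mathcal H}}.
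$$
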